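# A Gradient TD Algorithm That Equals TD(0) On-Policy and Converges Off-Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gradient temporal-difference (GTD) algorithms converge off-policy, but they replace the TD update even where TD works, and are then often slower. Lee, Lim, Park and Choi observed that the projected Bellman equation can be treated as a constraint, with the objective left to the designer. We show that one choice of objective removes the dilemma. The resulting algorithm has linear cost, one step-size and no other parameter. On on-policy data, its iterates are exactly those of TD(0). Off-policy, it converges with probability one along a single trajectory whenever the projected Bellman equation has a solution. We also prove (a) an eigenvalue-free bound on the value error and (b) a dimension-free $O(1/k)$ bound for the last iterate. On explicit classes of off-policy problems, including some where TD diverges, the second bound has the horizon dependence $(1-\gamma)^{-3}$, which is optimal even on-policy.

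**Index Terms**—Reinforcement learning, temporal-difference learning, off-policy evaluation, saddle-point problem, finite-time analysis

## I. Introduction

Temporal-difference (TD) learning [1] with linear features converges when the data come from the policy being evaluated [2], and it can diverge otherwise [3]. GTD algorithms [4], [5] restore convergence at linear cost. However, they follow different dynamics, and they are often slower than TD on the problems that TD already solves. A line of work [5]–[8] has therefore sought a method that behaves like TD where TD is safe and converges everywhere else.

This paper gives such a method. Its starting point is the GTD3 algorithm of Lee et al. [9], which regularizes the primal variable instead of the dual one. Continuing their numbering, we call the new algorithm GTD6. With TD error $\delta$, importance ratio $\rho$ and successive feature vectors $\phi,\phi'$, it reads
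$$
\theta\leftarrow\theta+\alpha\big[\delta\phi+(\rho\,\phi^T\lambda-\phi^T\theta)(\phi-\gamma\phi')\big],\qquad
\lambda\leftarrow\lambda+\alpha\rho\,\delta\phi .
$$
We establish four results.

1. *Exact agreement with TD:* If $\rho\equiv1$ and $\lambda_0=\theta_0$, GTD6 produces the iterates of TD(0). The identity extends to every differentiable approximator. TD is not gradient descent [10], but it is gradient descent-ascent on an explicit single-transition function.

2. *Off-policy convergence:* GTD6 converges on every problem that has a TD fixed point. It needs no projection, second time-scale or rank condition. Its averaged squared value error is $O(1/\sqrt n)$ along one trajectory, and no eigenvalue appears in the bound.

3. *Optimal horizon dependence:* With independent samples, the last iterate has mean-square error $O(\omega^{-3}/k)$, where $\omega$ is an explicit rate constant. On three classes of off-policy problems $\omega$ is of order $1-\gamma$, as it is for on-policy TD. No estimator improves the exponent $3$.

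4. *Separation from dual regularization:* On a two-state problem, GTD, GTD2 and their relatives have a time constant of order at least $(1-\gamma)^{-2}$ for every pair of constant step-sizes. GTD6 achieves order $(1-\gamma)^{-3/2}$ in mean square.

The closest earlier method is hybrid TD (HTD) [6], [7], which introduced the aim of reducing to TD on-policy. It uses two step-sizes, and no fixed ratio between them is stable on all problems (Section VII). TDRC [8] requires a problem-dependent condition on its regularizer. Backstepping TD (BTD) [11] and STHTD [12] use one step-size but do not reduce to TD. STHTD uses the matrix $N/2$ defined below to regularize the dual variable, whereas we apply $N$ to the primal variable. The methods of [13], [14] use two transitions per update and also differ from TD on-policy. To our knowledge, no earlier single-time-scale recursion both equals TD(0) on-policy and converges on all nonsingular off-policy problems.

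Several ingredients have a history. On-policy, our Lagrangian is the function that underlies Auslender's gap function [15]. The norm defined by $N$ was identified as the natural one for TD in [16], [17]. Primal regularization is used to control the error of batch estimators in [18], [19]. Eigenvalue-free bounds are known for on-policy TD [17], [20], [21], and $O(1/\sqrt n)$ bounds on Bellman residuals are known for projected GTD [22]. An explicit off-policy sample complexity for TDC is given in [23].

## II. Preliminaries

### A. Markov decision process

We consider a finite Markov decision process with discount factor $\gamma\in(0,1)$, and we write $h:=1-\gamma$. The target policy is $\pi$ and the behavior policy is $\beta$, with $\beta(a|s)>0$ whenever $\pi(a|s)>0$. Their state transition matrices are $P^\pi$ and $P^\beta$. The feature matrix $\Phi$ has rows $\phi(s)^T$, with $\phi(s)\in\mathbb R^q$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_M^2:=x^TMx$.

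For a transition $(s,a,s')$ with reward $r$, put
$$
\phi=\phi(s),\quad \phi'=\phi(s'),\quad \psi=\phi-\gamma\phi',\quad
\rho=\frac{\pi(a|s)}{\beta(a|s)},\quad \delta(\theta)=r-\psi^T\theta .
$$

**Assumption 1.** The chain $P^\beta$ is irreducible and aperiodic, with stationary distribution $d$. Moreover, $\|\phi(s)\|\le1$, $|r|\le1$ and $\rho\le\bar\rho$.

This assumption holds throughout, and it implies $\bar\rho\ge1$. With expectations over $s\sim d$ and $a\sim\beta(\cdot|s)$, define
$$
A=\mathbb E[\rho\phi\psi^T],\quad b=\mathbb E[\rho r\phi],\quad C=\mathbb E[\phi\phi^T],
$$
$$
A_\beta=\mathbb E[\phi\psi^T],\quad b_\beta=\mathbb E[r\phi],\quad N=A_\beta+A_\beta^T .
$$
The projected Bellman equation is $A\theta=b$, and its solutions are the TD fixed points. The following identity is essentially contained in [16], [17].

**Lemma 1.** $N=\mathbb E[\psi\psi^T]+(1-\gamma^2)C\succeq 2hC$, and $\operatorname{tr}N\le4$.

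*Proof.* Stationarity gives $\mathbb E[\phi'\phi'^T]=C$. Hence both sides of the identity equal $2C-\gamma\,\mathbb E[\phi\phi'^T+\phi'\phi^T]$. The inequality follows from $\phi\phi'^T+\phi'\phi^T\preceq\phi\phi^T+\phi'\phi'^T$. Finally, $\operatorname{tr}N=2\mathbb E[\phi^T\psi]\le4$. ∎

### B. Sampling and stochastic approximation

We use two sampling models. Under *independent sampling*, the transitions are i.i.d. with $s_k\sim d$. Under *trajectory sampling*, $s_{k+1}=s_k'$ and $s_0$ is arbitrary. In both cases $(s_k)$ is a Markov chain, with kernel $P=\mathbf 1d^T$ or $P=P^\beta$. Its mixing time is measured by
$$
\tau:=\max\Big\{1,\ \max_s\sum_{j\ge0}\|P^j(s,\cdot)-d\|_1\Big\}<\infty .
$$
Under independent sampling, $\tau\le2$.

**Lemma 2** (Robbins and Siegmund [24]). Let $W_k,D_k\ge0$ be adapted to a filtration $(\mathcal F_k)$. Suppose that $\mathbb E[W_{k+1}|\mathcal F_k]\le(1+\varepsilon_k)W_k-D_k$ for a summable sequence of numbers $\varepsilon_k\ge0$. Then, with probability one, $W_k$ has a finite limit and $\sum_kD_k<\infty$.

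### C. Saddle-point problem

The saddle-points of a differentiable convex-concave function $L(\theta,\lambda)$ are the zeros of its gradient. Its primal-dual gradient dynamics (PDGD) are $\dot\theta=-\nabla_\theta L$, $\dot\lambda=\nabla_\lambda L$. When $L$ is the mean of a single-transition function $\ell$, the stochastic PDGD takes simultaneous steps along $-\nabla_\theta\ell$ and $\nabla_\lambda\ell$.

## III. Review of GTD Algorithms

GTD and GTD2 are stochastic PDGDs [22], [25] for
$$
L(\theta,\lambda)=\lambda^T(b-A\theta)-\tfrac12\lambda^TM\lambda, \tag{1}
$$
with $M=I$ and $M=C$, respectively. STHTD takes $M=N/2$, and BTD is GTD2 after a linear change of variables. We call these methods *dual-regularized*.

GTD3 [9] instead minimizes $\frac12\theta^TC\theta$ subject to $A\theta=b$. When $A$ is nonsingular, the feasible set is a single point. The objective then changes the dynamics but not the solution. The next section uses this freedom to reproduce TD.

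## IV. GTD6

Our objective is the negative correlation between the prediction and its TD error under the behavior policy.

**Problem 1.** Find $\theta\in\mathbb R^q$ that solves
$$
\min_\theta\ -\mathbb E[\delta(\theta)\,\phi^T\theta]=\tfrac12\theta^TN\theta-b_\beta^T\theta
\qquad\text{s.t.}\qquad A\theta=b .
$$

The Lagrangian of Problem 1 is the mean of
$$
\ell(\theta,\lambda)=\delta(\theta)\,\big(\rho\,\phi^T\lambda-\phi^T\theta\big). \tag{2}
$$
By Lemma 1, this mean is convex in $\theta$ for every target policy. It is affine in $\lambda$.

**Proposition 1.** Suppose that $A\theta=b$ has a solution. Then Problem 1 has a solution $\theta^*$, the vector $\Phi\theta^*$ is unique, and there is a $\lambda^*$ with
$$
A^T\lambda^*=N\theta^*-b_\beta . \tag{3}
$$
The pair $(\theta^*,\lambda^*)$ is a saddle-point. If $\pi=\beta$, one can take $\lambda^*=\theta^*$.

*Proof.* The objective and the constraint depend on $\theta$ only through $\Phi\theta$. By Lemma 1, the objective is strongly convex in $\Phi\theta$, which gives existence and uniqueness. The gradient at $\theta^*$ is orthogonal to $\ker A$, so it lies in the range of $A^T$. This is (3), and together with $A\theta^*=b$ it says that the gradient of the Lagrangian vanishes. If $\pi=\beta$, the right side of (3) is $(A+A^T)\theta^*-b=A^T\theta^*$. ∎

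The stochastic PDGD for (2) is the proposed algorithm.

**Algorithm 1 (GTD6).**

1. Choose step-sizes $(\alpha_k)$ and a vector $\theta_0$. Set $\lambda_0=\theta_0$.
2. For $k=0,1,\ldots$, observe a transition, compute $\delta_k=r_k-\psi_k^T\theta_k$, and set
$$
\theta_{k+1}=\theta_k+\alpha_k\big[\delta_k\phi_k+(\rho_k\phi_k^T\lambda_k-\phi_k^T\theta_k)\psi_k\big],\qquad
\lambda_{k+1}=\lambda_k+\alpha_k\rho_k\delta_k\phi_k .
$$

**Theorem 1.** Let $V_\theta(s)$ be differentiable in $\theta$, and let
$$
\delta(\theta)=r+\gamma V_\theta(s')-V_\theta(s),\qquad
\ell(\theta,\lambda)=\delta(\theta)\big(\rho V_\lambda(s)-V_\theta(s)\big).
$$
Run the stochastic PDGD for $\ell$ from $\lambda_0=\theta_0$, with any step-sizes, on any sequence of transitions with $\rho_k=1$. Then $\lambda_k=\theta_k$ and
$$
\theta_{k+1}=\theta_k+\alpha_k\delta_k\nabla V_{\theta_k}(s_k)\quad\text{for all }k .
$$
In particular, on on-policy data Algorithm 1 generates the iterates of TD(0).

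*Proof.* We have
$$
-\nabla_\theta\ell=\delta\,\nabla V_\theta(s)-(\rho V_\lambda(s)-V_\theta(s))\nabla\delta,\qquad
\nabla_\lambda\ell=\rho\,\delta\,\nabla V_\lambda(s).
$$
At $\rho=1$ and $\lambda=\theta$, both equal $\delta\,\nabla V_\theta(s)$. The claim follows by induction. ∎

**Remark 1.** In the linear case, the agreement is also stable. When $\rho_k=1$, the difference $y_k=\lambda_k-\theta_k$ obeys $y_{k+1}=(I-\alpha_k\psi_k\phi_k^T)y_k$. Its mean dynamics are $\dot y=-A_\beta^Ty$, along which $\frac{d}{dt}\|y\|^2=-\|y\|_N^2$.

The rest of the paper concerns linear features, and allows $\lambda_0\ne\theta_0$.

## V. Convergence of GTD6

Fix a saddle-point $Z^*=(\theta^*,\lambda^*)$. Put $R=\|Z^*\|$ and $z_k=(\theta_k,\lambda_k)-Z^*$. In $\mathbb R^{2q}$, define
$$
p_k=(\psi_k,0),\qquad g_k=(\phi_k,\rho_k\phi_k),\qquad \bar g_k=(-\phi_k,\rho_k\phi_k).
$$
Then $\|p_k\|\le2$ and $\|g_k\|^2=\|\bar g_k\|^2\le2\bar\rho^2$. With $\delta_k^*=r_k-\psi_k^T\theta^*$, Algorithm 1 becomes
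$$
z_{k+1}=z_k+\alpha_k(J_kz_k+\zeta_k),\qquad
J_k=p_k\bar g_k^T-g_kp_k^T,\qquad
\zeta_k=\delta_k^*g_k+(\bar g_k^TZ^*)p_k . \tag{4}
$$
Under the stationary law, $\zeta_k$ has mean zero and $J_k$ has mean
$$
J=\begin{bmatrix}-N&A^T\\-A&0\end{bmatrix},\qquad\text{so}\qquad
J+J^T=-2\hat N,\quad \hat N:=\begin{bmatrix}N&0\\0&0\end{bmatrix}. \tag{5}
$$
The dissipation in (5) acts on $\theta-\theta^*$ itself. For this reason, the next estimate controls the value error without inverting $A$. Let $\mathcal F_k$ be generated by the first $k$ transitions and $s_k$.

**Lemma 3.** Let $\kappa=8\bar\rho$, and suppose that $\alpha_{k+1}\le\alpha_k\le1/(4\kappa\tau)$ for $k\ge k_0$. Under either sampling model, there is an adapted sequence $W_k$ such that, for $k\ge k_0$,
$$
\frac12\le\frac{W_k}{\|z_k\|^2+(1+R)^2}\le\frac32,\qquad
\mathbb E[W_{k+1}|\mathcal F_k]\le(1+\varepsilon_k)W_k-2\alpha_k\|\theta_k-\theta^*\|_N^2,
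$$
where $\varepsilon_k=14\kappa^2\tau\alpha_k^2+4\kappa\tau(\alpha_k-\alpha_{k+1})$.

Appendix A contains the proof.

**Theorem 2.** Suppose that $A\theta=b$ has a solution. Let $(\alpha_k)$ be positive and nonincreasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Under either sampling model and from any initial point, $\Phi\theta_k\to\Phi\theta^*$ with probability one.

*Proof.* Lemma 3 applies for some $k_0$, and $\sum\varepsilon_k<\infty$. Put $u_k=\|\theta_k-\theta^*\|_N$. By Lemma 2, with probability one $(z_k)$ is bounded and $\sum\alpha_ku_k^2<\infty$. On this event, (4) gives $|u_{k+1}-u_k|\le G\alpha_k$ for some finite $G>0$.

Suppose that $u_k\ge2\epsilon>0$. Let $m\ge k$ be the first index with $\sum_{j=k}^m\alpha_j\ge\epsilon/G$. Then $u_j\ge\epsilon$ for $k\le j\le m$, so $\sum_{j\ge k}\alpha_ju_j^2\ge\epsilon^3/G$. This is impossible for large $k$. Hence $u_k\to0$, and $N\succeq2hC$ gives the claim. ∎

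Neither $A$ nor $\Phi$ needs full rank. If there are several TD fixed points, the algorithm selects the predictions that solve Problem 1.

**Theorem 3.** Suppose that $A\theta=b$ has a solution. Let $n\ge\tau$, $\theta_0=\lambda_0=0$ and $\alpha_k=\alpha:=1/(32\bar\rho\sqrt{\tau n})$. Under either sampling model, $\bar\theta_n=\frac1n\sum_{k<n}\theta_k$ satisfies
$$
2(1-\gamma)\,\mathbb E\|\bar\theta_n-\theta^*\|_C^2\le\mathbb E\|\bar\theta_n-\theta^*\|_N^2\le131\,\bar\rho\,(1+R)^2\sqrt{\tau/n}.
$$

*Proof.* Lemma 3 applies with $k_0=0$ and $\varepsilon_k=\varepsilon\le1/n$. It gives $\mathbb EW_k\le(1+\varepsilon)^k\mathbb EW_0$. Summing its inequality over $k<n$ then yields
$$
2\alpha\sum_{k<n}\mathbb E\|\theta_k-\theta^*\|_N^2\le(1+\varepsilon)^n\,\mathbb EW_0\le3e(1+R)^2 .
$$
Divide by $2\alpha n$, and use convexity, $48e<131$ and Lemma 1. ∎

On-policy we can take $R=\sqrt2\|\theta^*\|$, and Theorem 3 has the form of the known bounds for TD [17], [20]. Off-policy, the distribution mismatch enters only through $\bar\rho$ and the size of the saddle-point.

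**Remark 2.** Suppose that independent samples are drawn from a positive distribution $d$ that is not stationary, as in a replay buffer. Add $\frac{\gamma^2}2[(\phi'^T\theta)^2-(\phi^T\theta)^2]$ to (2). The Hessian of the objective is then $\mathbb E[\psi\psi^T]+(1-\gamma^2)C$ for every $d$, and the proof of Theorem 2 applies with a larger $\kappa$. The added term has mean zero under stationarity. This variant therefore agrees with TD on-policy in its mean dynamics, though not sample by sample.

## VI. Convergence Rate of GTD6

In this section $A$ is nonsingular, so $\mu:=\lambda_{\min}(C)>0$.

**Definition 1.** A number $\omega\in(0,1]$ is a *rate constant* if $N\succeq\omega I$ and $A^TA\succeq\omega N$.

Every nonsingular problem has one, since $N\succ0$. The definition implies
$$
\|A^{-1}\|\le\omega^{-1},\qquad\|N^{1/2}A^{-1}\|\le\omega^{-1/2}. \tag{6}
$$

### A. Continuous-time PDGD

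As in the PDGD analysis of Qu and Li [26], we use a Lyapunov function with a cross term.

**Proposition 2.** Every solution $z_t=(x_t,y_t)$ of $\dot z=Jz$ or of $\dot z=J^Tz$ satisfies $\|z_t\|^2\le3e^{-\omega t/3}\|z_0\|^2$ and
$$
\int_0^\infty e^{\omega t/12}\big(\|x_t\|_N^2+\omega\|z_t\|^2\big)\,dt\le12\|z_0\|^2 . \tag{7}
$$

*Proof.* The substitution $y\mapsto-y$ turns $J$ into $J^T$, so it suffices to treat $J$. Let $U=\|z\|^2-\omega\,x^TA^{-1}y$. By (6), $\frac12\|z\|^2\le U\le\frac32\|z\|^2$. Moreover,
$$
\begin{aligned}
\dot U&=-2\|x\|_N^2+\omega\|x\|^2+\omega\,x^TNA^{-1}y-\omega\|y\|^2\\
&\le-\|x\|_N^2+\sqrt\omega\,\|x\|_N\|y\|-\omega\|y\|^2
\le-\tfrac12\|x\|_N^2-\tfrac\omega2\|y\|^2 .
\end{aligned}
$$
Thus $\dot U\le-\frac\omega2\|z\|^2\le-\frac\omega3U$, which proves the first claim. We also have $\dot U\le-\frac14\|x\|_N^2-\frac\omega4\|z\|^2$. Hence $\dot U+\frac\omega{12}U\le-\frac18(\|x\|_N^2+\omega\|z\|^2)$. Multiplying by $e^{\omega t/12}$ and integrating gives (7). ∎

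The standard decay rate for on-policy TD is of order $h\mu$ [20]. GTD6 keeps this order in three off-policy settings.

**Proposition 3.**

1. If $|\rho-1|\le\sqrt{h/8}$, then $h\mu/8$ is a rate constant.
2. Suppose that $P^\pi\Phi=\Phi F$ for some matrix $F$, as holds for tabular features. Suppose also that $\pi$ has a stationary distribution $d^\pi$ with
$$
\chi^{-1}d(s)\beta(a|s)\le d^\pi(s)\pi(a|s)\le\chi\,d(s)\beta(a|s)\quad\text{for all }s,a .
$$
Then $h\mu/(2\chi^2)$ is a rate constant.
3. Fix the transitions, policies and features, and write $A=A(\gamma)$. Suppose that $\Phi e=\mathbf 1$ for some vector $e$, so that $A(1)e=0$. If the zero of $\det A(\gamma)$ at $\gamma=1$ is simple, there is $c>0$ such that $ch$ is a rate constant for all $\gamma<1$ close to $1$.

*Proof.* Since $N\succeq2h\mu I$, only $A^TA\succeq\omega N$ needs proof.

1) By Cauchy–Schwarz and Lemma 1,
$$
|x^T(A-A_\beta)x|\le\sqrt{h/8}\,\|x\|_C\|x\|_N\le\tfrac14\|x\|_N^2 .
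$$
Hence $\|x\|\|Ax\|\ge x^TAx\ge\frac14\|x\|_N^2$. Squaring and using $\|x\|_N^2\ge2h\mu\|x\|^2$ gives the claim.

2) Let $C_\pi,N_\pi$ be the matrices $C,N$ formed from on-policy data. The formula in Lemma 1 gives $N_\pi\succeq N/\chi$, and we also have $C\succeq C_\pi/\chi$. Put $u=(I-\gamma F)x$. Then $Ax=Cu$, and
$$
\|x\|_{N_\pi}^2=2x^TC_\pi u\le2(2h)^{-1/2}\|x\|_{N_\pi}\|u\|_{C_\pi}.
$$
Therefore
$$
\|Ax\|^2\ge\mu\|u\|_C^2\ge\frac\mu\chi\|u\|_{C_\pi}^2\ge\frac{h\mu}{2\chi}\|x\|_{N_\pi}^2\ge\frac{h\mu}{2\chi^2}\|x\|_N^2 .
$$

3) Here $\lesssim$ hides constants independent of $\gamma$. Since the zero is simple, $A(1)$ has rank $q-1$ and $\|A(\gamma)^{-1}\|\lesssim1/h$. Write $x=te+u$ with $u\perp e$. Then
$$
\|u\|\lesssim\|A(1)x\|\le\|A(\gamma)x\|+h\|x\|\lesssim\|A(\gamma)x\| .
$$
Since $\psi^Tx=ht+\psi^Tu$, Lemma 1 gives $\|x\|_N^2\lesssim\|u\|^2+h\|x\|^2\lesssim\|A(\gamma)x\|^2/h$. ∎

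**Remark 3.** The third setting includes problems on which TD is unstable. Take states $s\in\{\pm1,\pm2\}$ with $\phi(s)=(1,s)/\sqrt5$, and let the action choose the next state. Let $\beta$ be uniform, and let $\pi$ move to $2\operatorname{sign}(s)$. Then $A=\frac15\operatorname{diag}(1-\gamma,\ \frac52-3\gamma)$, which has a negative eigenvalue for $\gamma>5/6$.

### B. Stochastic PDGD

The noise in (4) has two parts. One points along $\psi_k$, where the damping $N$ is strong. The other is proportional to the TD error, whose size $N$ controls. Treating them separately gives the following bound. The letter $K$ denotes absolute constants.

**Theorem 4.** Assume independent sampling, and let $\omega$ be a rate constant. Suppose that
$$
0<\alpha_0\le\frac{\sqrt\omega}{1000\bar\rho^2},\qquad
\alpha_k\Big(1-\frac{\omega\alpha_k}{24}\Big)\le\alpha_{k+1}\le\alpha_k .
$$
Put $\sigma^2=\mathbb E[\delta(\theta^*)^2]$ and $B^2=\|z_0\|^2+\|Jz_0\|^2/\omega^2$. Then
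$$
\big\|\mathbb E[z_kz_k^T]\big\|\le48B^2\prod_{j<k}\Big(1-\frac{\omega\alpha_j}{12}\Big)
+K\bar\rho^2\Big(R^2+\frac{\sigma^2}\omega\Big)\Big(\alpha_k+\frac{\bar\rho^2\alpha_k^2}\omega\Big).
$$

Appendix B contains the proof. Constant step-sizes are allowed.

**Corollary 1.** In Theorem 4, take $\theta_0=\lambda_0=0$, $\alpha_0=\sqrt\omega/(1000\bar\rho^2)$ and $\alpha_k=\alpha_0/(1+\omega\alpha_0k/24)$. Then, for every state $s$ and every $k\ge1$,
$$
\mathbb E\big(\phi(s)^T\theta_k-\phi(s)^T\theta^*\big)^2\le K\Big(\frac{\bar\rho^2}{\omega^3k}+\frac{\bar\rho^4}{\omega^5k^2}\Big).
$$

*Proof.* We have $\|b\|,\|b_\beta\|\le1$. By (6), $\|\theta^*\|\le1/\omega$ and $\|\theta^*\|_N^2\le1/\omega$. By (3) and (6), $\|\lambda^*\|\le2/\omega$. Also $Jz_0=(b_\beta,b)$. Consequently,
$$
R^2\le5/\omega^2,\qquad\sigma^2\le2+2\|\theta^*\|_N^2\le4/\omega,\qquad B^2\le7/\omega^2 . \tag{8}
$$
The step-sizes satisfy $\alpha_{k+1}=\alpha_k/(1+\omega\alpha_k/24)$, so Theorem 4 applies. Since $1-\omega\alpha_j/12\le(\alpha_{j+1}/\alpha_j)^2$, its product is at most $(\alpha_k/\alpha_0)^2$. Now use $\alpha_k\le24/(\omega k)$. ∎

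In each setting of Proposition 3, with the other parameters fixed, the error is therefore $O(h^{-3}/k)$ once $k\ge h^{-2}$.

The schedule in Corollary 1 depends on $\omega$. Averaging in the manner of [27] removes this dependence and attains the asymptotic variance of least-squares TD.

**Corollary 2.** Assume independent sampling. Let $\theta_0=\lambda_0=0$, $\alpha_k=\alpha:=1/(\bar\rho\sqrt m)$ and $n_0=\lceil m^{3/4}\rceil$. Let $\bar\theta$ be the average of $\theta_k$ over $n_0\le k<n_0+m$, and put $\Gamma=\mathbb E[\rho^2\delta(\theta^*)^2\phi\phi^T]$. If $m\ge3$ and $m^{1/4}\ge32(\bar\rho/\omega)\log m$, then for every unit vector $v$,
$$
\Big(\mathbb E\big(v^T(\bar\theta-\theta^*)\big)^2\Big)^{1/2}\le
\sqrt{\frac{v^TA^{-1}\Gamma A^{-T}v}{m}}+\frac{K\bar\rho^{3/2}}{\omega^2m^{3/4}} .
$$

*Proof.* The condition on $m$ gives $\alpha\le\omega/(1000\bar\rho^2)$ and $e^{-\omega\alpha n_0/12}\le1/m$. By Theorem 4 and (8), $\|\mathbb E[z_kz_k^T]\|\le T:=K\bar\rho/(\omega^2\sqrt m)$ for $k\ge n_0$. Summing the $\lambda$-update over the averaging window gives
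$$
A(\bar\theta-\theta^*)=\frac1m\sum_k\rho_k\delta_k^*\phi_k
-\frac1m\sum_k(\rho_k\phi_k\psi_k^T-A)(\theta_k-\theta^*)
-\frac{\lambda_{n_0+m}-\lambda_{n_0}}{\alpha m}.
$$
Multiply by $v^TA^{-1}$ and take $L^2$ norms. The first sum gives the leading term. The second consists of martingale differences, and $\mathbb E(\psi_k^T(\theta_k-\theta^*))^2\le4T$. It therefore contributes at most $2\bar\rho\,\omega^{-1}\sqrt{T/m}$. The last term obeys the same bound. ∎

## VII. Comparative Analysis

The table compares the algorithms when the ratio of their step-sizes is fixed in advance.

| Algorithm | Equals TD(0) on-policy | Stable on all nonsingular problems |
|---|---|---|
| Off-policy TD(0) | yes | no |
| GTD, GTD2, GTD3, BTD, STHTD | no | yes |
| TDC | no | no |
| HTD | yes | no |
| GTD6 | yes | yes |

One example gives all the negative entries in the last column. Take two states with scalar features $\epsilon$ and $1$. Let $\beta$ move to the second state with probability $\epsilon^2$, and let $\pi$ always move there. Then $C\le2\epsilon^2$, $A_\beta\le4\epsilon^2$ and $A\le2\epsilon^2-\gamma\epsilon$. With step-size ratio $\eta$, the mean matrices of TD, TDC and HTD have traces $-A$, $-A-\eta C$ and $-A-\eta A_\beta$. All three are positive for small $\epsilon$.

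We next consider the horizon. The high-probability sample complexity for TDC in [23] contains the factor $\lambda_{\min}(A^TC^{-1}A)^{-4}$. If $\Phi e=\mathbf 1$, then $Ae=hCe$, so this factor is at least $h^{-8}$. In the settings of Proposition 3, Corollary 1 gives $h^{-3}$ in mean square. This is the familiar tabular order [28], and the usual two-point argument shows that it cannot be improved.

**Proposition 4.** Let $h\le1/4$ and $k\ge1/h$. There are two on-policy tabular problems with rate constant $h/16$ and the following property. Every estimator based on $k$ independent transitions has mean-square error at least $1/(4096h^3k)$ for the value of the first state in one of them.

*Proof.* Take two states with rewards $1$ and $-1$, and let the chain switch state with probability $p$. Then $\mu=1/2$, and the first state has value $1/(h+2\gamma p)$. Compare $p=h$ with $p=h(1+t)$, where $t=1/(2\sqrt{kh})\le1/2$. The two values differ by $\Delta\ge t/(8h)$.

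The Kullback–Leibler divergence between the sample laws is at most $kh^2t^2/(h(1-h))\le1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. In one of the problems, the estimator thus errs by at least $\Delta/2$ with probability at least $1/4$. Its mean-square error is at least $\Delta^2/16$. ∎

Finally, the choice of which variable to regularize matters. A dual-regularized method can also reproduce TD on-policy: take $M=N$ in (1) and output $\theta+\lambda$. The next theorem shows that it loses this speed off-policy.

**Theorem 5.** Consider two states with tabular features, where the action chooses the next state, $\beta=(\frac12,\frac12)$ and $\pi=(\frac34,\frac14)$. Let $M$ be symmetric with $cN\preceq M\preceq c^{-1}I$ for some $c\in(0,1]$. For all $\alpha,\alpha'>0$, the mean recursion
$$
\theta_{k+1}=\theta_k+\alpha A^T\lambda_k,\qquad
\lambda_{k+1}=\lambda_k+\alpha'(b-A\theta_k-M\lambda_k)
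$$
has spectral radius at least $1-500h^2/c^4$.

*Proof.* Here $A=\frac12(I-\gamma\mathbf 1\pi^T)$ and $N=I-\frac\gamma2\mathbf 1\mathbf 1^T$. The unit vector $w=\pi/\|\pi\|$ satisfies $A^Tw=hw/2$ and $m:=w^TMw\ge c/5$. We also have $\operatorname{tr}AA^T\ge\frac14$ and $\operatorname{tr}M\le2/c$.

The eigenvalues of the recursion are $1-\nu_i$, where $\nu_1,\ldots,\nu_4$ are the roots of $\det Q(\nu)$, with
$$
Q(\nu)=\nu^2I-\alpha'\nu M+\alpha\alpha'AA^T .
$$
Taking traces gives $\sum\nu_i=\alpha'\operatorname{tr}M$ and $\sum\nu_i^2=\alpha'^2\operatorname{tr}M^2-2\alpha\alpha'\operatorname{tr}AA^T$. We may assume that the spectral radius is below one. Then $|\nu_i|^2<2\operatorname{Re}\nu_i<4$, so $\alpha'\operatorname{tr}M<8$ and
$$
2\alpha\alpha'\operatorname{tr}AA^T\le(\alpha'\operatorname{tr}M)^2+\sum|\nu_i|^2\le10\,\alpha'\operatorname{tr}M .
$$
Hence $\alpha\le40/c$.

Suppose first that $\alpha'm^2\ge\alpha h^2$. Then $w^TQ(\nu)w\le0$ at $\nu=\alpha h^2/(2m)\le100h^2/c^2$. Since $Q(0)\succ0$, some root lies in $(0,100h^2/c^2]$. In the opposite case,
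$$
\min_i\operatorname{Re}\nu_i\le\tfrac14\alpha'\operatorname{tr}M<\frac{\alpha h^2}{2cm^2}\le\frac{500h^2}{c^4}.
$$
Either case gives the claim. ∎

With $c=1/2$, Theorem 5 covers $M=I$, $C$, $N/2$ and $N$. The same problem satisfies the second statement of Proposition 3 with $\chi=4$, so $\omega=h/64$. The PDGD of GTD6 therefore decays at a rate of order $h$. By Theorem 4, the stochastic algorithm with the largest admissible constant step-size forgets its initial condition with a time constant of order $h^{-3/2}$.

## VIII. Conclusion

TD(0) is a primal-dual gradient method, and one importance ratio in its Lagrangian makes it converge off-policy. The resulting algorithm leaves the on-policy iterates unchanged. It also admits off-policy versions of the main guarantees for TD: convergence with probability one, an eigenvalue-free bound, a last-iterate $O(1/k)$ bound and efficiency under averaging.

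The results have limits. Theorem 4 requires independent samples. Outside the settings of Proposition 3, $\omega$ can be of order $\sigma_{\min}(A)^2$, so we do not claim that GTD6 matches off-policy TD on every problem where TD happens to converge. The limit is a TD fixed point, whose approximation quality we have not addressed. Eligibility traces, off-policy convergence with nonlinear approximators and an empirical evaluation are left for future work.

## References

[1] R. S. Sutton, "Learning to predict by the methods of temporal differences," *Machine Learning*, vol. 3, 1988.

[2] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Automatic Control*, vol. 42, 1997.

[3] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," *ICML*, 1995.

[4] R. S. Sutton, C. Szepesvári, and H. R. Maei, "A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation," *NIPS*, 2008.

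[5] R. S. Sutton et al., "Fast gradient-descent methods for temporal-difference learning with linear function approximation," *ICML*, 2009.

[6] L. Hackman, *Faster Gradient-TD Algorithms*, M.Sc. thesis, University of Alberta, 2012.

[7] A. White and M. White, "Investigating practical linear temporal difference learning," *AAMAS*, 2016.

[8] S. Ghiassian et al., "Gradient temporal-difference learning with regularized corrections," *ICML*, 2020.

[9] D. Lee, H.-D. Lim, J. Park, and O. Choi, "New versions of gradient temporal difference learning," arXiv:2109.04033, 2021.

[10] E. Barnard, "Temporal-difference methods and Markov models," *IEEE Trans. Systems, Man, and Cybernetics*, vol. 23, 1993.

[11] H.-D. Lim and D. Lee, "Backstepping temporal difference learning," *ICLR*, 2023.

[12] X. Chen, Y. Shen, S. Yang, C. Li, G. Yang, and W. Wang, "Behavior-induced mirror-prox temporal-difference learning for faster off-policy prediction," arXiv:2605.28849, 2026.

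[13] H. Yao, "A new gradient TD algorithm with only one step-size: Convergence rate analysis using $L$-$\lambda$ smoothness," arXiv:2307.15892, 2023.

[14] X. Qian and S. Zhang, "Revisiting a design choice in gradient temporal difference learning," *ICLR*, 2025.

[15] A. Auslender, *Optimisation: Méthodes Numériques*, Masson, 1976.

[16] Y. Ollivier, "Approximate temporal difference learning is a gradient descent for reversible policies," arXiv:1805.00869, 2018.

[17] R. Liu and A. Olshevsky, "Temporal difference learning as gradient splitting," *ICML*, 2021.

[18] A. Huang and N. Jiang, "Beyond the return: Off-policy function estimation under user-specified error-measuring distributions," *NeurIPS*, 2022.

[19] A. Bennett et al., "Minimax instrumental variable regression and $L_2$ convergence guarantees without identification or closedness," arXiv:2302.05404, 2023.

[20] J. Bhandari, D. Russo, and R. Singal, "A finite time analysis of temporal difference learning with linear function approximation," *COLT*, 2018.

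[21] W.-C. Lee and F. Orabona, "A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak–Ruppert averaging," arXiv:2606.24981, 2026.

[22] B. Liu, J. Liu, M. Ghavamzadeh, S. Mahadevan, and M. Petrik, "Finite-sample analysis of proximal gradient TD algorithms," *UAI*, 2015.

[23] G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo, and Y. Wei, "High-probability sample complexities for policy evaluation with linear function approximation," arXiv:2305.19001, 2023.

[24] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

[25] S. V. Macua, J. Chen, S. Zazo, and A. H. Sayed, "Distributed policy evaluation under multiple behavior strategies," *IEEE Trans. Automatic Control*, vol. 60, 2015.

[26] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Systems Letters*, vol. 3, 2019.

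[27] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control and Optimization*, vol. 30, 1992.

[28] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, vol. 91, 2013.

[29] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[30] F. Bach and E. Moulines, "Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$," *NIPS*, 2013.

## Appendix A: Proof of Lemma 3

We use the Poisson equation method [29]. Put $x_k=(z_k,1+R)\in\mathbb R^{2q+1}$. Then (4) reads
$$
x_{k+1}=(I+\alpha_kG_k)x_k,\qquad G_k=\begin{bmatrix}J_k&\zeta_k/(1+R)\\0&0\end{bmatrix}.
$$
We have $\|J_k\|\le4\sqrt2\bar\rho$. Since $\zeta_k=r_kg_k+J_kZ^*$, we also have $\|\zeta_k\|\le4\sqrt2\bar\rho(1+R)$. Hence $\|G_k\|\le\kappa$.

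Let $S(s)=\mathbb E[G_k+G_k^T\,|\,s_k=s]$ and $\bar S=\sum_sd(s)S(s)$. By (5), $x_k^T\bar Sx_k=-2\|\theta_k-\theta^*\|_N^2$. Define
$$
Y(s)=\sum_{j\ge0}\sum_{u}\big(P^j(s,u)-d(u)\big)S(u).
$$
Then $\|Y(s)\|\le2\kappa\tau$ and $S+PY=Y+\bar S$. Set
$$
W_k=x_k^T\big(I+\alpha_kY(s_k)\big)x_k .
$$
The two-sided bound on $W_k$ follows from $\alpha_k\|Y(s_k)\|\le\frac12$.

For the drift, first note that
$$
\mathbb E[\|x_{k+1}\|^2|\mathcal F_k]\le\|x_k\|^2+\alpha_kx_k^TS(s_k)x_k+\kappa^2\alpha_k^2\|x_k\|^2 .
$$
Since $\kappa\alpha_k\le1$ and $\alpha_{k+1}\le\alpha_k$, every sample path also satisfies
$$
\alpha_{k+1}x_{k+1}^TY(s_{k+1})x_{k+1}\le\alpha_kx_k^TY(s_{k+1})x_k
+\big[6\kappa^2\tau\alpha_k^2+2\kappa\tau(\alpha_k-\alpha_{k+1})\big]\|x_k\|^2 .
$$
Take the conditional expectation of this inequality and add it to the previous one. The identity $S+PY=Y+\bar S$ gives
$$
\mathbb E[W_{k+1}|\mathcal F_k]\le W_k+\alpha_kx_k^T\bar Sx_k+\tfrac12\varepsilon_k\|x_k\|^2 .
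$$
The lemma follows from $\|x_k\|^2\le2W_k$. ∎

## Appendix B: Proof of Theorem 4

We construct a matrix upper bound for $\Sigma_k=\mathbb E[z_kz_k^T]$. The expansion in powers of the step-size is in the spirit of the least-squares analysis in [30]. Below, the matrices $X$ and $Q$, with or without subscripts, are positive semidefinite. We write $t(X)=\operatorname{tr}(\hat NX)$.

**1) The second-moment recursion.** Define $\mathcal M(X)=2\mathbb E[J_kXJ_k^T]$, $Q_*=2\mathbb E[\zeta_k\zeta_k^T]$ and
$$
\mathcal T_\alpha(X)=X+\alpha(JX+XJ^T)+\alpha^2\mathcal M(X).
$$
Independence, $\mathbb E\zeta_k=0$ and the inequality $(u+v)(u+v)^T\preceq2uu^T+2vv^T$ give
$$
\Sigma_{k+1}\preceq\mathcal T_{\alpha_k}(\Sigma_k)+\alpha_k^2Q_* . \tag{9}
$$
The linear map $\mathcal T_\alpha$ preserves the semidefinite order, because
$$
\mathcal T_\alpha(X)=\mathbb E[(I+\alpha J_k)X(I+\alpha J_k)^T]+\alpha^2\mathbb E[J_kXJ_k^T].
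$$

**2) The two parts of the noise.** Say that $Q$ has *type* $(u,v)$ if $Q\preceq u\hat N+Q'$ for some $Q'\succeq0$ with $\operatorname{tr}Q'\le v$. From (4),
$$
J_kXJ_k^T\preceq2(\bar g_k^TX\bar g_k)\,p_kp_k^T+2(p_k^TXp_k)\,g_kg_k^T .
$$
Lemma 1 gives $\mathbb E[p_kp_k^T]\preceq\hat N$. Hence $\mathcal M(X)$ has type $(8\bar\rho^2\|X\|,\,8\bar\rho^2t(X))$. In the same way, $Q_*$ has type $(8\bar\rho^2R^2,\,8\bar\rho^2\sigma^2)$.

**3) The response of the mean dynamics.** Let
$$
\mathcal G(Q)=\int_0^\infty e^{\omega s/12}e^{sJ}Qe^{sJ^T}ds .
$$
The integral converges by Proposition 2, and $X=\mathcal G(Q)$ solves
$$
JX+XJ^T=-\tfrac\omega{12}X-Q . \tag{10}
$$
Applying (7) to $J^T$ gives $\|\mathcal G(\hat N)\|\le12$. Applying it to $J$ gives $\operatorname{tr}\mathcal G(Q)\le12\operatorname{tr}Q/\omega$ and $t(\mathcal G(Q))\le12\operatorname{tr}Q$. Since $\operatorname{tr}\hat N\le4$, every $Q$ of type $(u,v)$ satisfies
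$$
\|\mathcal G(Q)\|\le12(u+v/\omega),\qquad t(\mathcal G(Q))\le12(4u+v). \tag{11}
$$

**4) Closing the noise loop.** Put $[X]=\|X\|+t(X)/\sqrt\omega$. Step 2, (11) and $\omega\le1$ give
$$
[\mathcal G\mathcal M(X)]\le96\bar\rho^2\Big(\|X\|+\frac{t(X)}\omega+\frac{4\|X\|+t(X)}{\sqrt\omega}\Big)
\le\frac{480\bar\rho^2}{\sqrt\omega}[X]. \tag{12}
$$
By the bound on $\alpha_0$, the map $\alpha_0\mathcal G\mathcal M$ multiplies $[\cdot]$ by at most $\frac12$. The series
$$
\mathcal H(Q)=\sum_{j\ge0}(\alpha_0\mathcal G\mathcal M)^j\mathcal G(Q)
$$
therefore converges, with $\mathcal H(Q)\succeq\mathcal G(Q)$ and $\|\mathcal H(Q)\|\le2[\mathcal G(Q)]$. The matrix $X=\mathcal H(Q)$ satisfies $X=\mathcal G(Q+\alpha_0\mathcal M(X))$. By (10), for $0<\alpha\le\alpha_0$,
$$
\mathcal T_\alpha(\mathcal H(Q))\preceq\big(1-\tfrac{\omega\alpha}{12}\big)\mathcal H(Q)-\alpha Q . \tag{13}
$$

**5) The upper bound.** Define $Q_0=\omega z_0z_0^T+\omega^{-1}(Jz_0)(Jz_0)^T$ and
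$$
X_0=\mathcal H(Q_0),\qquad X_1=\mathcal G(Q_*),\qquad X_2=\mathcal H(\mathcal M(X_1)),
$$
$$
\bar\Sigma_k=\prod_{j<k}\big(1-\tfrac{\omega\alpha_j}{12}\big)X_0+\alpha_kX_1+\alpha_k^2X_2 .
$$
Since $-(J\Sigma_0+\Sigma_0J^T)\preceq Q_0$, we have
$$
\Sigma_0=-\int_0^\infty e^{sJ}(J\Sigma_0+\Sigma_0J^T)e^{sJ^T}ds\preceq\mathcal G(Q_0)\preceq\bar\Sigma_0 .
$$
By (10), $\mathcal T_\alpha(X_1)=(1-\frac{\omega\alpha}{12})X_1-\alpha Q_*+\alpha^2\mathcal M(X_1)$. Combine this with (13) for $X_0$ and $X_2$. The terms in $Q_*$ and $\mathcal M(X_1)$ cancel, leaving
$$
\mathcal T_{\alpha_k}(\bar\Sigma_k)+\alpha_k^2Q_*\preceq\big(1-\tfrac{\omega\alpha_k}{12}\big)\bar\Sigma_k\preceq\bar\Sigma_{k+1}.
$$
The last inequality holds because the step-size condition implies $\alpha_{k+1}^i\ge(1-\omega\alpha_k/12)\alpha_k^i$ for $i=1,2$. By (9) and induction, $\Sigma_k\preceq\bar\Sigma_k$ for all $k$.

**6) The norms.** The matrix $Q_0$ has type $(0,\omega B^2)$, so (11) gives $\|X_0\|\le2[\mathcal G(Q_0)]\le48B^2$. Put $v_*=R^2+\sigma^2/\omega$. Step 2 and (11) give $\|X_1\|\le96\bar\rho^2v_*$ and $t(X_1)\le384\bar\rho^2v_*$. Hence $[X_1]\le480\bar\rho^2v_*/\sqrt\omega$, and (12) gives $\|X_2\|\le2\cdot480^2\bar\rho^4v_*/\omega$. Substituting these three bounds into $\bar\Sigma_k$ proves the theorem. ∎
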